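# A threshold at order four for Gaussian second-order cone tensor eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the eigenvalue complementarity problem over one second-order cone in $\mathbb R^{n+1}$, for two nonsymmetric tensors of fixed order $m$ with independent standard normal entries. As $n\to\infty$, the probability that an eigenvalue exists tends to zero for $m=2,3$ and to one for $m\ge4$. The mean does not reveal this threshold, since the expected number of eigenvalues tends to infinity already for $m=3$. For $m\ge4$, with probability tending to one, any fixed open interval contains $\exp(n\Sigma_m+o(n))$ boundary eigenvalues and $\exp(n\Sigma_m+o(n))$ interior eigenvalues. The constant $\Sigma_m$ is explicit, and it is strictly smaller than the growth rate of the mean.

**Keywords** Second-order cone · Tensor eigenvalue complementarity · Gaussian tensor · Random polynomial system

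**Mathematics Subject Classification** 15A18 · 15A69 · 60G15 · 90C33

## 1 Introduction

For $m\ge2$, let $T^m(\mathbb R^{n+1})$ be the space of real arrays $\mathcal A=(\mathcal A_{i_1\dots i_m})$ with indices in $\{1,\dots,n+1\}$. For $x\in\mathbb R^{n+1}$, the vector $\mathcal Ax^{m-1}$ has entries

$$(\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m}\mathcal A_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

Let $\mathcal K=\{(z,t)\in\mathbb R^n\times\mathbb R:\|z\|\le t\}$ be the second-order cone, which is self-dual. The second-order cone tensor eigenvalue complementarity problem (SOCTEiCP) for a pair $(\mathcal A,\mathcal B)$ asks for $\lambda\in\mathbb R$ and $x\ne0$ with

$$\mathcal K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in\mathcal K.\tag{1.1}$$

We call $\lambda$ a boundary or an interior eigenvalue according to the position of $x$ in $\mathcal K$. Their numbers are denoted by $\mathcal N_{bd}$ and $\mathcal N_{int}$, and the numbers in an interval $I$ by $\mathcal N_{bd}(I)$ and $\mathcal N_{int}(I)$.

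Ling, He and Qi [11] introduced the problem for general cones. Hou, Ling and He [9] treated second-order cones, where a solution exists if $\mathcal B$ is strictly positive on the cone. Cheng, Zhang and Ni [6] separated boundary from interior eigenvalues and gave a pair with no eigenvalue. Their semidefinite algorithms either certify that there is no eigenvalue or list the eigenvalues one at a time. We ask which of these two outcomes is typical, and how long the list typically is.

Expected numbers of real solutions are known for Gaussian matrix pencils [7], polynomial systems [14] and Z-eigenvalues [5]. Wschebor [17] and Subag [15] showed that the number of zeros of a large square Gaussian system on the sphere concentrates at its mean, for systems without constant and linear terms. On the section $x=(z,1)$ of $\mathcal K$, however, both kinds of terms are present.

Montanari and Subag [12] showed that constant terms can destroy solvability, and gave bounds on the solvability threshold which do not match in general. Their existence result needs the ratio of equations to unknowns to stay below one. When quadratic terms are present, it gives only a probability bounded away from zero. In the physics literature, typical and expected numbers of equilibria of non-gradient random fields are compared in [10]. We know of no earlier rigorous determination of the typical number of solutions of (1.1).

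**Contributions:** Let all entries of $\mathcal A$ and $\mathcal B$ be independent standard normal variables, with no symmetry imposed. Fix $m$, put $d=m-1$, and let $n\to\infty$.

First, both expected numbers equal $(d/2)^{n/2}$ up to polynomial factors. For $m=3$ we have $\mathbb E\mathcal N_{int}\to\sqrt2$ and $\mathbb E\mathcal N_{bd}\to\infty$ (Theorem 3.1). Second, for $m=2$ and also for $m=3$, an eigenvalue exists only with exponentially small probability (Theorem 3.2). Third, for $m\ge4$ and every fixed nonempty open interval $I$,

$$\tfrac1n\log\mathcal N_{bd}(I)\to\Sigma_m,\qquad \tfrac1n\log\mathcal N_{int}(I)\to\Sigma_m\qquad\text{in probability}$$

(Theorem 5.3). Here

$$\Sigma_m=\frac12\left[\log\tau+(d-1)\log\Big(2-\frac{2\tau^2}d\Big)-\frac{\tau(1-\tau)}{d-2\tau^2}\right],\tag{1.2}$$

where $\tau$ is the unique root in $(0,1)$ of

$$\tau\left[\Big(2-\frac{2\tau^2}d\Big)^d-1\right]=d-2\tau^2.\tag{1.3}$$

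Moreover, $0<\Sigma_m<\frac12\log(d/2)$.

Several ideas in the proofs come from spin glass theory. The upper bound adapts the covering argument of Belius [2]. The lower bound uses a second moment conditioned on an iteration, following Bolthausen [3,4]. Lemmas 4.1 and 5.1 are versions of results in [12], proved here in the form we need. To obtain probability tending to one, we combine a conditional variance comparison, as in Robinson and Wormald [13], with a lower-tail argument of Talagrand [16].

Section 2 collects the Gaussian tools. Section 3 reformulates the problem, treats the orders two and three, and prepares the higher orders. Sections 4 and 5 prove the upper and the lower bound for $m\ge4$. Section 6 lists numerical values.

## 2 Preliminaries

Throughout, $d=m-1$ and $N=n+1$. Positive constants $c,C$ may depend on $m$ and on other fixed parameters, but not on $n$. We write $a\lesssim b$ if $a\le n^Cb$ for large $n$. "With high probability" (w.h.p.) means with probability tending to one. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection onto $V$ is $P_V$, and $\operatorname{vol}(M)=\sqrt{\det M^TM}$. By Stirling's formula, the area of the unit sphere satisfies

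$$\sqrt{N!}\,(2\pi)^{-n/2}|S^{n-1}|\lesssim1.\tag{2.1}$$

Let $\mathcal E$ be the event that $\mathcal A$ and $\mathcal B$ have norm at most $C\sqrt n$ as multilinear forms. For a suitable $C=C(m)$, the usual net argument gives $\mathbb P(\mathcal E)\ge1-e^{-cn}$. On $\mathcal E$, the maps $\mathcal Ax^d$, $\mathcal Bx^d$ and their derivatives are $O(\sqrt n)$ on bounded sets.

We use the Kac–Rice formula [1, Chapter 6] in the following finite-dimensional form, in which it follows from the coarea formula and Sard's theorem.

**Lemma 2.1** Let $X$ be a standard Gaussian vector and $U$ a $k$-dimensional Riemannian manifold. Let $\Phi(v)=\Lambda(v)X+\Lambda_0(v)\in\mathbb R^k$ be smooth in $v\in U$, with every linear map $\Lambda(v)$ surjective. For measurable $w\ge0$,

$$\mathbb E\sum_{\Phi(v)=0}w(v,X)=\int_Up_{\Phi(v)}(0)\,\mathbb E\big[|\det D\Phi(v)|\,w(v,X)\,\big|\,\Phi(v)=0\big]\,dv,$$

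where $p_{\Phi(v)}$ is the density of $\Phi(v)$. If instead $\dim U<k$, then almost surely $\Phi$ has no zero.

**Lemma 2.2** Let $M$ be a Gaussian $k\times\ell$ matrix with $\ell\le k\le N$.

(1) Suppose the columns are independent, with covariances $\preceq\sigma^2I$ and means $\mu e_1,\dots,\mu e_\ell$, where the $e_i$ are orthonormal. Then
$$\mathbb E\operatorname{vol}(M)^2\le k!\,\sigma^{2\ell}\sum_{i\le\ell}\frac{(\mu/\sigma)^{2i}}{i!}\le k!\,\sigma^{2\ell}e^{\mu^2/\sigma^2}.$$

(2) Suppose the entries are independent with variance $\sigma^2$. Then $\operatorname{vol}(M)$ is stochastically smallest when $\mathbb EM=0$. If $k\ge\ell+2$, then $\mathbb E\operatorname{vol}(M)^{-1}\le(2\sigma^2)^{-\ell/2}/\Gamma(\frac\ell2+1)$.

(3) Suppose $k=\ell$ and the entries have joint covariance $\succeq cI$. Then $\mathbb P(\|M^{-1}\|>n^3)=O(1/n)$, uniformly in $\mathbb EM$.

*Proof* (1) Expand the exterior product of the columns into mean and centered parts. Distinct terms are uncorrelated. A term with $i$ mean factors has expected squared norm at most $\mu^{2i}\sigma^{2\ell-2i}(k-i)!$. Now use $\binom\ell i(k-i)!\le k!/i!$.

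(2) The volume is the product of the distances from each column to the span of the preceding ones. Given the preceding columns, the $i$th distance stochastically dominates $\sigma\|g_{k-i+1}\|$, where $g_s$ is standard in $\mathbb R^s$, with equality in law when the mean is zero. Multiply the identities $\mathbb E\|g_s\|^{-1}=\Gamma(\frac{s-1}2)/(\sqrt2\,\Gamma(\frac s2))$ for $3\le s\le\ell+2$.

(3) Write $M$ as a matrix with independent $N(0,c)$ entries plus an independent matrix. The distance from a column to the span of the others is below $n^{-2}$ with probability $O(n^{-2})$. The inverse squares of these distances sum to $\|M^{-1}\|_F^2$. □

## 3 Reformulation and properties of the Gaussian SOCTEiCP

For $x=(z,1)$, put $F(z)=\mathcal Ax^d$, $G(z)=\mathcal Bx^d$ and $\check z=(-z,1)$. The coordinates of $F$ and $G$ are independent centered Gaussian polynomials with covariance $\xi(z^Tz')$, where

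$$\xi(t)=(1+t)^d.$$

By [6, Theorem 3.4], the interior and the boundary eigenpairs are respectively the solutions of

$$F(z)-\lambda G(z)=0,\quad\|z\|<1,\tag{3.1}$$

$$F(z)-\lambda G(z)=\mu\check z,\quad\|z\|=1,\quad\mu\ge0.\tag{3.2}$$

By the last assertion of Lemma 2.1, almost surely (3.2) has no solution with $\mu=0$. Likewise, no eigenvalue occurs at two different points $z$, since this imposes $2n+2$ equations on $2n+1$ unknowns. Hence it suffices to count eigenpairs.

We often put $\lambda=\cot\phi$ with $0<\phi<\pi$, and replace $F-\lambda G$ by $H_\phi=\sin\phi\,F-\cos\phi\,G$. This field has the law of $F$.

### 3.1 The expected numbers and the orders two and three

**Theorem 3.1** For every fixed $m\ge2$,

$$\mathbb E\mathcal N_{int}=n\,d^{n/2}\int_0^{\pi/4}\sin^{n-1}\theta\,d\theta\sim\sqrt2\,(d/2)^{n/2},$$

$$\sqrt\pi\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\,(d/2)^{(n-1)/2}\le\mathbb E\mathcal N_{bd}\lesssim(d/2)^{n/2}.$$

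*Proof* In this proof and the next, normalize $\|x\|=1$ and put $\hat H(x,\phi)=(\sin\phi\,\mathcal A-\cos\phi\,\mathcal B)x^d$. At a fixed point, consider $\hat H$, $\partial_\phi\hat H$, and $d^{-1/2}$ times the derivatives along an orthonormal tangent frame. These are independent standard Gaussian vectors.

A standard Gaussian $k\times k$ matrix has $\mathbb E|\det|=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$. The cap $\mathcal K\cap S^n$ has area $|S^{n-1}|\int_0^{\pi/4}\sin^{n-1}\theta\,d\theta$. Lemma 2.1 now gives the first formula.

For the boundary, apply Lemma 2.1 to $\hat H-\mu Jx$, where $J=\operatorname{diag}(-1,\dots,-1,1)$. This gives

$$\mathbb E\mathcal N_{bd}=\pi\,2^{-(n-1)/2}|S^{n-1}|(2\pi)^{-N/2}\int_0^\infty e^{-\mu^2/2}\,\mathbb E|\det M_\mu|\,d\mu.$$

The columns of $M_\mu$ are $\sqrt d\,g_i+\mu e_i$ for $i<n$, followed by $g_n$ and $-Jx$. Here the $g_i$ are independent and standard, and the $e_i$ are orthonormal.

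For the lower bound, project onto $(Jx)^\perp$ and use Lemma 2.2(2) to replace $M_\mu$ by $M_0$. For the upper bound, Lemma 2.2(1) gives

$$\mathbb E|\det M_\mu|\lesssim\sqrt{N!}\,d^{n/2}\sum_{i<n}\mu^i/\sqrt{i!}.$$

Conclude with (2.1) and the bound $\mathbb E|g|^i\le\sqrt{i!}$ for a standard normal $g$. □

The mean is dominated by rare pairs for which $\hat H$ is unusually small on the axis of the cone. Removing these pairs lowers the rate.

**Theorem 3.2** Let $m\ge3$, $\beta=1/(2^d-1)$ and

$$\bar\Sigma_m=\tfrac12\big[\log(d/2)+\log(1+\beta)-\beta\big]<\tfrac12\log(d/2).$$

For every $\epsilon>0$ and large $n$, we have $\mathbb P\big(\mathcal N_{bd}+\mathcal N_{int}\ge e^{n(\bar\Sigma_m+\epsilon)}\big)\le e^{-cn}$. For $m=2$ and $m=3$, problem (1.1) is solvable with probability at most $e^{-cn}$ for large $n$.

*Proof* Let $\bar e=(0,\dots,0,1)$ and $\delta>0$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $\|\hat H(\bar e,\phi)\|^2\ge(1-\delta)N$ for all $\phi$. The second condition concerns the least singular value of a Gaussian $N\times2$ matrix, so $\mathbb P(\mathcal E')\ge1-e^{-cn}$. Apply Lemma 2.1 with the weight

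$$1_{\mathcal E}\exp\Big(\tfrac\beta2\big[\|\hat H(\bar e,\phi)\|^2-(1-\delta)N\big]\Big)\ge1_{\mathcal E'}.$$

Put $t=x^T\bar e$. On the boundary $t^2=1/2$. In the interior $t^2>1/2$, and we set $\mu=0$. Given $\hat H(x,\phi)=\mu Jx$, the vector $\hat H(\bar e,\phi)$ has law $N(t^d\mu Jx,(1-t^{2d})I)$. In both cases, therefore,

$$\mathbb E\big[e^{\beta\|\hat H(\bar e,\phi)\|^2/2}\,\big|\,\hat H(x,\phi)=\mu Jx\big]\le(1+\beta)^{N/2}e^{\beta^2\mu^2/2}.$$

The $n-1$ derivatives in directions orthogonal to $x$ and $\bar e$ are independent of the pair $\hat H(x,\phi),\hat H(\bar e,\phi)$. We apply Lemma 2.2(1) to these columns, and bound the other two columns by $C\sqrt n$ on $\mathcal E$. Since $1-1/d-\beta^2>0$ for $d\ge2$, the integral over $\mu$ converges. Thus

$$\mathbb E\big[(\mathcal N_{bd}+\mathcal N_{int})1_{\mathcal E'}\big]\lesssim e^{n(\bar\Sigma_m+\beta\delta/2)}.$$

Markov's inequality proves the first assertion. The second follows from Theorem 3.1 when $m=2$, and from $\bar\Sigma_3=\frac12(\log\frac43-\frac13)<0$ when $m=3$. □

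### 3.2 The rate function

From now on, $d\ge3$. Define

$$\chi(q,R)=\xi(R)-\xi(q),\qquad\zeta(q,R)=\chi(q,R)-\xi'(q)(R-q),$$

$$y(q)=\Big(\sqrt{\xi(q)}-\sqrt{q\xi'(q)}\Big)_+,\qquad \Sigma(q)=\frac12\left[\log\frac{\xi'(1)(1-q)}{\chi(q,1)}-\frac{y(q)^2}{\zeta(q,1)}\right].$$

**Lemma 3.3** (1) For $0\le q<1$, we have $y(q)^2\chi(q,1)/\zeta(q,1)^2\le7/16$.

(2) Equation (1.3) has a unique root in $(0,1)$. The maximum of $\Sigma$ on $[0,1)$ equals $\Sigma_m$ and is attained at a point $q_*\in(0,\frac1{2d-1})$. Moreover, $\Sigma_m>0$.

*Proof* Introduce the variables

$$\tau=\sqrt{\frac{dq}{1+q}},\qquad b=\frac{1-q}{1+q}=1-\frac{2\tau^2}d,\qquad\Theta=(1+b)^d-1-db,\qquad w=\frac{db}{\Theta+db}.$$

Then $y(q)=\sqrt{\xi(q)}(1-\tau)_+$, $\zeta(q,1)=\xi(q)\Theta$ and $\chi(q,1)=\xi(q)(\Theta+db)$. Hence

$$2\Sigma=\log\big(w(1+b)^{d-1}\big)-(1-\tau)_+^2/\Theta.\tag{3.3}$$

The binomial theorem gives $\Theta\ge db^2(3+b)/3$.

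(1) We may assume $\tau\le1$. Bernoulli's inequality gives $b^{3/2}\ge(1-\frac23\tau^2)^{3/2}\ge1-\tau$. The quantity in question is therefore

$$\frac{(1-\tau)^2}\Theta\Big(1+\frac{db}\Theta\Big)\le\frac b{3+b}\Big(1+\frac3{b(3+b)}\Big)=\frac{b^2+3b+3}{(3+b)^2}\le\frac7{16}.$$

(2) The logarithm in (3.3) has $b$-derivative $(1-w)/(b(1+b))>0$. So $\Sigma$ decreases for $\tau\ge1$. For $0<\tau<1$, put $s=w(1-\tau)/(1-w)$. Differentiation gives

$$\begin{aligned}\tfrac12\,db(1+b)\,\partial_\tau\Sigma&=-\tau(1-w)+s\Big(1-\frac{\tau^2}d\Big)-\tau s^2\Big(\frac1w-\frac1d\Big)\\&=\frac{w-\tau}{1-w}\Big[1-\tau w-\tau s+\frac{\tau s}d\Big].\end{aligned}$$

Here $w/(1-w)=db/\Theta\le1/b\le3$, so $w\le3/4$. Also $b\ge1-\frac34\tau$ and $\tau(1-\tau)\le(1-\frac34\tau)^2$. Consequently

$$\tau s\le\tau(1-\tau)/b\le1-\tfrac34\tau\le1-\tau w.$$

The bracket is thus positive, and $\partial_\tau\Sigma$ has the sign of $w-\tau$.

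Now $\tau/w=\tau\int_0^1(1+ub)^{d-1}du$ vanishes at $\tau=0$. For $\tau^2\le\frac12$, its logarithmic derivative is at least $\frac1\tau\big(1-\frac{4\tau^2(d-1)}{d(1+b)}\big)>0$. For $\frac12\le\tau^2\le1$, we have $\tau/w\ge\tau(1+b)\ge\tau(2-\frac23\tau^2)>1$.

So the equation $\tau=w$, which is (1.3), has exactly one root in $(0,1)$. It maximizes $\Sigma$ and satisfies $\tau^2<\frac12$, that is, $q_*<\frac1{2d-1}$. Putting $w=\tau$ in (3.3) gives (1.2). Finally, $2\Sigma_m\ge2\Sigma(0)\ge\log\frac32-\frac14>0$. □

### 3.3 A sequence of subspaces

Starting from $V_0=\{0\}$, define subspaces $W_j\subset\mathbb R^N$ and $V_{j+1}\subset\mathbb R^n$ by

$$W_j=\operatorname{span}\{F(p),G(p):p\in V_j\},$$

$$V_{j+1}=V_j+\operatorname{span}\{DF(p)^Tw,\ DG(p)^Tw:p\in V_j,\ w\in W_j\}.$$

Since $F$ and $G$ have degree $d$, the dimensions are bounded in terms of $j$ and $d$.

Let $\mathcal F_{-1}$ be the trivial $\sigma$-field. Let $\mathcal F_j^-$ be generated by $\mathcal F_{j-1}$ and the restrictions of $F,G$ to $V_j$. Let $\mathcal F_j$ be generated by $\mathcal F_j^-$ and the matrices $P_{W_j}DF(p)$, $P_{W_j}DG(p)$ for $p\in V_j$. Then $V_{j+1}$ is $\mathcal F_j$-measurable.

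**Lemma 3.4** Given $\mathcal F_j$, the fields $F$ and $G$ are independent. For $p\in V_j$, $q=\|p\|^2$ and $u\in V_j^\perp$,

$$F(p+u)=F(p)+P_{W_j}DF(p)u+\tilde F_p(u).$$

Here $\tilde F_p$ is conditionally a centered Gaussian field, with independent coordinates in an orthonormal basis adapted to $W_j$. Their covariance is $\zeta(q,q+u^Tu')$ on $W_j$ and $\chi(q,q+u^Tu')$ on $W_j^\perp$. The middle term vanishes for $u\perp V_{j+1}$.

The same holds for $G$ and $H_\phi$. It remains true if the variance of the constant terms of $F$ and $G$ is changed.

*Proof* In any orthonormal bases of $\mathbb R^n$ and $\mathbb R^N$, the monomial coefficients of $F$ and $G$ are independent. Each step reveals further coefficients, in bases determined by the earlier steps. By induction, the unrevealed coefficients keep their original law.

In adapted bases, $\mathcal F_j$ reveals exactly two kinds of coefficients: those of degree zero in $u$, and those of degree one in $u$ in the output directions $W_j$. Removing their contributions from $\xi(q+u^Tu')$ gives the stated covariances. The middle term vanishes for $u\perp V_{j+1}$ by the definition of $V_{j+1}$. □

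## 4 An upper bound for orders at least four

### 4.1 A bound on the residual

The following estimate corresponds to [12, Proposition 3.2].

**Lemma 4.1** For every $\delta>0$, w.h.p. $\|H_\phi(p)\|\ge\sqrt n\,(y(\|p\|^2)-\delta)$ for all $\phi$ and all $\|p\|\le1$.

*Proof* Fix $\phi$ and $q$. For $\|p\|^2=q$ and $\|w\|=1$, compare $w^TH_\phi(p)$ with $\sqrt{\xi(q)}\,w^Tg+\sqrt{\xi'(q)}\,p^Tg'$, where $g,g'$ are independent standard Gaussian vectors. The mean squared increment of the second process minus that of the first is

$$2\xi'(q)(q-p^Tp')-2\,w^Tw'\,\big(\xi(q)-\xi(p^Tp')\big).$$

This vanishes for $p=p'$. It is always nonnegative, because $\xi$ is increasing and convex on $[-1,1]$.

Under these two conditions, Gordon's comparison theorem [8] says that $\mathbb E\min_p\max_w$ of the first process is at least that of the second. Hence $\mathbb E\min_p\|H_\phi(p)\|\ge\sqrt n\,(y(q)-o(1))$. The minimum is an $O(1)$-Lipschitz function of the tensor entries, so it has bounded variance. Take a union bound over a fixed fine grid of $(q,\phi)$, and extend to all $(q,\phi)$ on $\mathcal E$. □

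### 4.2 Counting the eigenpairs

**Theorem 4.2** Let $m\ge4$ and $\epsilon>0$. Then w.h.p. $\mathcal N_{bd}+\mathcal N_{int}\le e^{n(\Sigma_m+\epsilon)}$.

*Proof* Write $F=F^\circ+a_F$ and $G=G^\circ+a_G$, where all four terms are independent and $a_F,a_G\sim N(0,I/n)$ are parts of the constant terms. In this proof, $V_j,W_j,\mathcal F_j$ are built from $F^\circ,G^\circ$. This keeps the conditional laws nondegenerate. Fix $0<\delta<1/9$.

*Step 1: a covering.* For $\|z\|\le1$ and a given $j$, write $z=p+u$ with $p\in V_j$ and $u\perp V_j$. Put $q=\|p\|^2$ and $R=\|z\|^2$. Given $\mathcal F_j$, the vector $H_\phi(z)$ is Gaussian with mean

$$M_j(z,\phi)=H^\circ_\phi(p)+P_{W_j}DH_\phi(p)P_{V_{j+1}}u\in W_j.$$

Its variances are $\hat\zeta=\zeta(q,R)+1/n$ on $W_j$ and $\hat\chi=\chi(q,R)+1/n$ on $W_j^\perp$.

As $j$ varies, the vectors $P_{V_{j+1}}u$ are orthogonal components of $z$. So one of them, with $j\le\delta^{-2}$, has norm at most $\delta$. By Lemma 4.1 and the bounds on $\mathcal E$, w.h.p. every $(z,\phi)$ lies in one of the $\mathcal F_j$-measurable sets

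$$D_j=\{(z,\phi):\|M_j(z,\phi)\|\ge\sqrt n\,\hat y\},\qquad\hat y=(y(q)-C_0\delta)_+,\qquad j\le\delta^{-2}.$$

Here $C_0$ depends only on $m$. It suffices to bound the number of solutions in each $D_j$.

*Step 2: the conditional expectation.* Given $\mathcal F_j$, apply Lemma 2.1 to $H_\phi(z)-\mu\check z$ with weight $1_{D_j}1_{\mathcal E}$. In the interior, set $\mu=0$. On $\mathcal E$, both $\mu$ and the columns of the Jacobian are $O(\sqrt n)$ at a solution.

All but a bounded number of the columns can be taken along an orthonormal basis $(e_i)$ of $V_{j+1}^\perp\cap z^\perp$. By Lemma 3.4, these columns are independent of each other and of $H_\phi(z)$. They have means $\mu(e_i,0)$ and covariances $\preceq\xi'(R)I$. By Lemma 2.2(1), the Kac–Rice integrand is

$$\lesssim\sqrt{N!}\,\Big(\frac{\xi'(R)}{2\pi\hat\chi}\Big)^{n/2}1_{D_j}\exp\Big(\frac{\mu^2}{2\xi'(R)}-\frac Q2\Big),\qquad Q=\frac{\|M_j-\mu P_{W_j}\check z\|^2}{\hat\zeta}+\frac{\mu^2\|P_{W_j^\perp}\check z\|^2}{\hat\chi}.$$

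Polar coordinates in $u$ contribute $|S^{n-1}|(R-q)^{n/2-O(1)}$, up to a polynomial factor. By (2.1), the conditional expected number of solutions in $D_j$, counted on $\mathcal E$, is

$$\lesssim\sup\ \Big(\frac{\xi'(R)(R-q)}{\chi(q,R)}\Big)^{n/2}\operatorname{Av}\Big[1_{D_j}\exp\Big(\frac{\mu^2}{2\xi'(R)}-\frac Q2\Big)\Big].\tag{4.1}$$

The average is over the direction of $u$, and the supremum is over $p,R,\phi,\mu$.

*Step 3: interior solutions.* Here $Q\ge n\hat y^2/\hat\zeta$ on $D_j$. The function $\zeta(q,R)$ increases with $R$, while

$$\frac{\chi(q,R)}{\xi'(R)(R-q)}=\int_0^1\Big(s+(1-s)\frac{1+q}{1+R}\Big)^{d-1}ds$$

decreases. So we may take $R=1$. Since $\zeta(q,1)$ is bounded below where $y(q)>0$, the expression (4.1) is $\lesssim e^{n(\Sigma_m+C_1\delta)}$, with $C_1$ depending only on $m$.

*Step 4: boundary solutions.* Now $R=1$. Rotating the outputs of $F^\circ,G^\circ$ leaves $V_j$ unchanged and rotates $W_j$. Thus $W_j$ is uniformly distributed given $V_j$ and $\dim W_j$. Both dimensions are bounded, so w.h.p. $\|P_{W_j}(-p,1)\|\le\delta$ for all $p$ in the unit ball of $V_j$. This event is $\mathcal F_j$-measurable, and we assume that it holds.

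Put $\rho=\|P_{W_j}\check z\|$, $\rho_0=\|P_{W_j}(u/\|u\|,0)\|$ and $s=\mu/\sqrt n$. Then $\rho^2\le\rho_0^2+3\delta\le4/3$. On $D_j$,

$$\frac Qn\ge\frac{(\hat y-s\rho)_+^2}{\hat\zeta}+\frac{s^2(2-\rho^2)}{\hat\chi}.$$

We have $\hat\chi\le2^d\le\frac23\xi'(1)$. Lemma 3.3(1) gives $\hat y^2\hat\chi/\hat\zeta^2\le7/16$. We claim that

$$\frac Qn-\frac{s^2}{\xi'(1)}+\rho^2\ge\frac{\hat y^2}{\hat\zeta}.\tag{4.2}$$

If $\rho^2\ge1/2$, the left side is at least $1/2$ and the right side is at most $7/16$. If $\rho^2\le1/2$, the left side minus the right side is at least

$$-\frac{2\hat ys\rho}{\hat\zeta}+\frac{5s^2}{6\hat\chi}+\rho^2\ge s^2\Big(\frac5{6\hat\chi}-\frac{\hat y^2}{\hat\zeta^2}\Big)\ge0.$$

This proves (4.2).

The projection $v$ of a uniform unit vector of $V_j^\perp$ onto a subspace of bounded dimension has density $\lesssim(1-\|v\|^2)^{n/2-O(1)}$. Hence $\operatorname{Av}e^{n\rho_0^2/2}\lesssim1$. By (4.2), the expression (4.1) is $\lesssim e^{n(\Sigma_m+(C_1+2)\delta)}$.

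Choose $\delta$ small, apply Markov's inequality conditionally, and sum over $j$. □

## 5 A lower bound for orders at least four

We now build $V_j,W_j,\mathcal F_j$ from $F,G$ themselves. We first find a point that nearly attains the bound of Lemma 4.1. We then find approximate solutions on a sphere centered at that point, and finally correct them to exact solutions.

### 5.1 The choice of a center

**Lemma 5.1** There are $\mathcal F_{j-1}$-measurable points $z_j\in V_j$, and numbers $q_j\to q_*$ and $y_j\to y(q_*)$, such that for each fixed $j$,

$$\|z_j\|^2\to q_j,\qquad\|F(z_j)\|/\sqrt n\to y_j\qquad\text{in probability as }n\to\infty.$$

*Proof* Put $\kappa=\sqrt{q_*/(\xi(q_*)\xi'(q_*))}$, $q_0=0$ and $q_{j+1}=\kappa^2\xi(q_j)\xi'(q_j)$. The function $q/(\xi(q)\xi'(q))$ increases on $[0,\frac1{2d-2}]$. So $q_*$ is the least nonnegative fixed point of this recursion, and $q_j\uparrow q_*$.

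Start from $z_0=0$ and $h_0=F(0)$. Let $\gamma_j$ be the restriction of $P_{V_j^\perp}DF(z_j)^T$ to $W_j$, and set

$$z_{j+1}=z_j-\frac\kappa n\gamma_jh_j,\qquad h_{j+1}=h_j+P_{W_j^\perp}F(z_{j+1}).$$

Then $z_j\in V_j$, $h_j\in W_j$, $P_{V_{j-1}}z_j=z_{j-1}$ and $P_{W_{j-1}}h_j=h_{j-1}$. Terms with index $-1$ are omitted below.

Condition on $\mathcal F_j^-$, and let $u\perp V_j$. The revealed part of $DF(z_j)u$ is $P_{W_{j-1}}DF(z_{j-1})u=0$. Summing over the unrevealed monomials shows that the rows of $\gamma_j$, in an orthonormal basis of $V_j^\perp$, are independent centered Gaussian vectors. Their covariance is $\xi'(\|z_j\|^2)I-\xi'(\|z_{j-1}\|^2)P_{W_{j-1}}$.

Assume inductively that $\|z_i\|^2\to q_i$ and $\|h_i\|^2/n\to\xi(q_i)$ for $i\le j$. By the law of large numbers,

$$\gamma_j^T\gamma_j/n=\xi'(q_j)I-\xi'(q_{j-1})P_{W_{j-1}}+o_{\mathbb P}(1).$$

It follows that

$$\|z_{j+1}-z_j\|^2\to\kappa^2\big[\xi(q_j)\xi'(q_j)-\xi(q_{j-1})\xi'(q_{j-1})\big]=q_{j+1}-q_j.$$

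Apply Lemma 3.4 with $p=z_j$ and $u=z_{j+1}-z_j$. It gives $\|h_{j+1}-h_j\|^2/n\to\xi(q_{j+1})-\xi(q_j)$, which closes the induction. Since $\dim W_j$ is bounded, it also gives

$$F(z_{j+1})-F(z_j)=h_{j+1}-h_j-\frac\kappa n\gamma_j^T\gamma_jh_j+O_{\mathbb P}(1).$$

These identities telescope to $F(z_{j+1})=h_{j+1}-\kappa\xi'(q_j)h_j+o_{\mathbb P}(\sqrt n)$. Therefore

$$y_{j+1}^2=\xi(q_{j+1})-\xi(q_j)+(1-\kappa\xi'(q_j))^2\xi(q_j),$$

and this tends to $y(q_*)^2$ as $j\to\infty$. □

### 5.2 Approximate eigenpairs

Fix a large $j$. Probabilities in this subsection and the next are conditional on $\mathcal F_j$. Put $p=z_j$, $q=\|p\|^2$, $a=F(p)$, $W=W_j$ and $k=\dim W$.

Choose, $\mathcal F_j$-measurably, a subspace of $V_{j+1}^\perp$ whose unit sphere $S$ has dimension $\ell=n-O(1)$, with $\ell+2\le N-k$. Let $\nu$ be the uniform probability on $S$. For $\omega\in S$, set

$$z(\omega)=p+\sqrt{r^2-q}\;\omega,\qquad f(\omega)=F(z(\omega)).$$

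For boundary eigenpairs, take $r=1$ and $T(\omega)=\check z(\omega)/n$. For interior eigenpairs, take $r=1-1/n$ and $T=0$.

By Lemma 3.4, $f$ has constant mean $a\in W$ and independent coordinates. As functions of $t=\omega^T\omega'$, their covariances on $W^\perp$ and on $W$ are respectively

$$\chi_*(t)=\chi\big(q,q+(r^2-q)t\big)=\sum_{i=1}^dc_it^i,\qquad\zeta_*(t)=\chi_*(t)-c_1t.$$

Abbreviate $\chi=\chi_*(1)$, $\zeta=\zeta_*(1)$ and $\theta=\zeta/\chi$. By Lemmas 3.3 and 5.1, for large $j$ we have w.h.p.

$$q\le\tfrac14,\qquad\|a\|^2/\zeta\le\tfrac{15}{32}\,\theta n.\tag{5.1}$$

We assume (5.1), and all estimates below are uniform under this assumption. In particular, the $c_i$ are bounded above and below by positive constants.

Let $\eta=n^{-12}$, and let $\mathsf B_s$ be the volume of a ball of radius $\eta$ in $\mathbb R^s$. The density of $f(\omega)$ at zero is

$$\pi_0=(2\pi)^{-N/2}\zeta^{-k/2}\chi^{-(N-k)/2}e^{-\|a\|^2/(2\zeta)}.$$

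Define

$$\Omega=\{\omega\in S:\|f(\omega)-T(\omega)\|\le\eta\},\qquad Z=\nu(\Omega).$$

Since $\|a\|=O(\sqrt n)$ and $\|T\|=O(1/n)$, we have $\mathbb P(\omega\in\Omega)=(1+o(1))\mathsf B_N\pi_0$, uniformly in $\omega$.

**Lemma 5.2** For every $\epsilon>0$ there is $c>0$ such that $\mathbb P(Z\ge c\,\mathsf B_N\pi_0)\ge1-\epsilon$ for large $n$.

*Proof* Write the linear part of $P_{W^\perp}f$ as $\sqrt{c_1}X\omega$, and the quadratic part of $P_Wf$ as $\sqrt{c_2}(\omega^TY_i\omega)_{i\le k}$ with $Y_i$ symmetric. The tuple $\Xi=(X,Y_1,\dots,Y_k)$ is standard Gaussian for the Frobenius norm. We show that $Z$ is close to $\mathbb E[Z|\Xi]$, and then bound the latter from below.

*Step 1: two-point densities.* Take two jointly Gaussian vectors with the law of $f(\omega)$, with coordinatewise correlation $\rho$ on $W^\perp$ and $\rho'$ on $W$. Their joint density at $(0,0)$ is $\pi_0^2K(\rho,\rho')$, where

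$$K(\rho,\rho')=(1-\rho^2)^{-(N-k)/2}(1-\rho'^2)^{-k/2}\exp\Big(\frac{\|a\|^2}\zeta\,\frac{\rho'}{1+\rho'}\Big).$$

We need two cases:

$$K_1(t)=K\big(\chi_*(t)/\chi,\ \zeta_*(t)/\zeta\big),\qquad K_2(t)=K\big(c_1t/\chi,\ c_2t^2/\zeta\big).$$

The first describes $f(\omega),f(\omega')$. The second describes two copies of the field that are independent given $\Xi$.

In both cases $0\le\rho'\le t^2$; note that $\zeta_*\ge0$ by the convexity of $\xi$. By Jensen's inequality, $\rho^2\le(1-\theta)t^2+\theta t^4$, that is,

$$1-\rho^2\ge(1-t^2)(1+\theta t^2).$$

Using $\log(1+\theta t^2)\ge\theta t^2/(1+t^2)$, (5.1) and $\frac{15}{32}<\frac12$, we obtain

$$(1-t^2)^{(\ell-2)/2}K(\rho,\rho')\le\big[(1-\rho^2)(1-\rho'^2)\big]^{-C}e^{-cnt^2}.\tag{5.2}$$

The first factor on the right is bounded for $K_2$, and is at most $(1-t^2)^{-2C}$ for $K_1$.

Under $\nu\otimes\nu$, the density of $t$ is $(1+o(1))\sqrt{n/2\pi}\,(1-t^2)^{(\ell-2)/2}$. Also $K_1(t)/K_2(t)\to1$ uniformly for bounded $\sqrt n\,t$. Hence (5.2) gives, with integrals against $\nu\otimes\nu$,

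$$\iint(1+nt^2)K_2\le C,\qquad\iint_{1-t^2\ge(\eta/n)^2}K_1=\iint K_2+o(1).\tag{5.3}$$

*Step 2: the conditional variance.* At arguments of norm $O(1/n)$, the joint density of $f(\omega),f(\omega')$ is at most $(1+o(1))\pi_0^2K_1(t)$, uniformly for $|t|<1$. To see this, pass to the sum and the difference of the two vectors. All components are centered except the sum on $W$, whose variance is at least $2\zeta$.

The pairs with $1-t^2<(\eta/n)^2$ have measure $\lesssim(\eta/n)^\ell$. This is $o(\mathsf B_N\pi_0)$, because $\mathsf B_N\pi_0\ge e^{-Cn}(\eta/\sqrt n)^N$. For these pairs we bound the joint probability by $\mathbb P(\omega\in\Omega)$. By (5.3),

$$\mathbb EZ^2\le(\mathsf B_N\pi_0)^2\Big(\iint K_2+o(1)\Big).$$

The correlations in $K_2$ stay away from $\pm1$, so

$$\mathbb E\big[\mathbb E[Z|\Xi]^2\big]=(\mathsf B_N\pi_0)^2\Big(\iint K_2+o(1)\Big).$$

Subtracting the two relations gives

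$$Z-\mathbb E[Z|\Xi]=o_{\mathbb P}(\mathsf B_N\pi_0).\tag{5.4}$$

*Step 3: the lower tail.* Since $d\ge3$, we have $\zeta-c_2\ge c_3>0$. Given $\Xi$, the density of $f(\omega)$ at zero is

$$\pi_\omega=\text{const}\cdot\exp\Big(-\frac{c_1\|X\omega\|^2}{2\zeta}-\sum_{i\le k}\frac{b_i(\omega)^2}{2(\zeta-c_2)}\Big),\qquad b_i(\omega)=a_i+\sqrt{c_2}\,\omega^TY_i\omega.$$

Put $\Pi(\Xi)=\int\pi_\omega\,d\nu$. With high probability $\|X\|,\|Y_i\|\le C\sqrt n$, and then $\mathbb E[Z|\Xi]=(1+o(1))\mathsf B_N\Pi$.

We have $\mathbb E\Pi=\pi_0$ and $\mathbb E\,\pi_\omega\pi_{\omega'}=\pi_0^2K_2(t)$. Write $\langle\cdot\rangle$ for averages over independent samples from $\pi_\omega d\nu/\Pi$. By (5.3) and the Paley–Zygmund and Markov inequalities, there is a set $\mathcal G$ of probability at least $c$ on which

$$\Pi\ge\pi_0/2,\qquad\langle t^2\rangle\le C/n,\qquad\|X\|,\|Y_i\|\le C\sqrt n.$$

On $\mathcal G$ the gradient of $\log\Pi$ is bounded, because

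$$\|X\langle\omega\omega^T\rangle\|_F^2\le\|X\|^2\langle t^2\rangle\le C,\qquad\|\langle b_i(\omega)\omega\omega^T\rangle\|_F^2=\langle b_i(\omega)b_i(\omega')t^2\rangle\le C.$$

Each $\log\pi_\omega$ is quadratic in $\Xi$, with Hessian $\succeq-CI$. Jensen's inequality therefore gives

$$\log\Pi(\Xi)\ge\log(\pi_0/2)-C(D+D^2),\qquad D=\operatorname{dist}(\Xi,\mathcal G).$$

The function $D$ is $1$-Lipschitz, so its variance is at most one. It vanishes with probability at least $c$, so it is bounded in probability. Together with (5.4), this proves the lemma. □

### 5.3 Exact boundary and interior eigenpairs

**Theorem 5.3** Fix $m\ge4$ and a nonempty open interval $I\subset\mathbb R$. Let all entries of $\mathcal A,\mathcal B\in T^m(\mathbb R^{n+1})$ be independent standard normal variables. As $n\to\infty$,

$$\tfrac1n\log\mathcal N_{bd}(I)\to\Sigma_m,\qquad\tfrac1n\log\mathcal N_{int}(I)\to\Sigma_m\qquad\text{in probability},$$

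where $\Sigma_m$ is given by (1.2) and (1.3). Moreover, $0<\Sigma_m\le\bar\Sigma_m<\frac12\log\frac{m-1}2$.

*Proof* The upper bound is Theorem 4.2. For the lower bound, assume first that $0\in I$, and keep the setting of Sect. 5.2. For $z=z(\omega)$, define a map $\Phi$ of $N$ variables. In the interior case, let

$$\Phi(v,\lambda)=F(z+v)-\lambda G(z+v),\qquad v\in\mathbb R^n.$$

In the boundary case, let

$$\Phi(v,\lambda,\mu)=F(z')-\lambda G(z')-\big(\mu+\tfrac1n\big)\check z',\qquad z'=\frac{z+v}{\|z+v\|},\quad v\perp z.$$

In both cases $\Phi(0)=f(\omega)-T(\omega)$. Call $\omega$ *regular* if

$$\|D\Phi(0)^{-1}\|\le n^4,\qquad\operatorname{vol}\big(P_{W^\perp}D(f-T)(\omega)\big)\ge\Delta:=\tfrac1n\big(2\chi_*'(1)\big)^{\ell/2}\Gamma\big(\tfrac\ell2+1\big),\tag{5.5}$$

where the second derivative is taken along $S$.

*Step 1: most points of $\Omega$ are regular.* The matrix $P_{W^\perp}Df(\omega)$ has independent entries of variance $\chi_*'(1)$, and it is independent of $f(\omega)$. By Lemma 2.2(2), given $f(\omega)$, the second condition in (5.5) fails with probability at most $1/n$.

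For the first condition, consider the part of $F$ of the form $(\omega^Tz)^2(b+Bz)$, with $b\in\mathbb R^N$ and $B\in\mathbb R^{N\times n}$. Its coefficients are not revealed by $\mathcal F_j$, and their variances are bounded below because $d\ge3$. At $z=z(\omega)$ we have $\omega^Tz\ge1/2$. So the linear map from $(b,B)$ to the value and derivative of this part at $z$ has a bounded inverse.

It follows that $(F(z),DF(z))$ has covariance $\succeq cI$, and the same holds for $G$. Hence, given $f(\omega)$, the entries of $[DF(z),G(z)]$ have covariance $\succeq cI$. In the interior case, Lemma 2.2(3) applies to $D\Phi(0)$.

In the boundary case, it applies to the first $n$ columns of $D\Phi(0)$ projected onto $\check z^\perp$. The last column is $-\check z$. On $\mathcal E$, a bound $n^3$ for the inverse of the projected matrix gives $\|D\Phi(0)^{-1}\|\le Cn^{7/2}$.

Thus the irregular part of $\Omega$ has expected measure $O(1/n)\mathsf B_N\pi_0$ on $\mathcal E$. By Lemma 5.2, for any $\epsilon>0$ and a suitable $c>0$, the regular part $\Omega'$ satisfies

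$$\nu(\Omega')\ge c\,\mathsf B_N\pi_0\tag{5.6}$$

and $\mathcal E$ holds, with overall probability at least $1-2\epsilon$ for large $n$.

*Step 2: correction.* Let $\omega\in\Omega'$. On $\mathcal E$, the derivative $D\Phi$ is $C\sqrt n$-Lipschitz near zero. So $\mathrm{id}-D\Phi(0)^{-1}\Phi$ is a contraction of the ball of radius $2n^4\eta=2n^{-8}$ into itself, and $\Phi$ has a zero there.

At this zero, $\|z+v\|<1$ in the interior case and $\mu+1/n>0$ in the boundary case. We obtain a solution of (3.1) or (3.2), respectively, with $|\lambda|\le2n^{-8}$.

*Step 3: counting.* The points of $\Omega'$ that give the same solution lie within $Cn^{-8}$ of any one of them, say $\omega_0$. Parametrize this neighborhood by the tangent space of $S$ at $\omega_0$. There, $f-T$ differs from its affine approximation by at most $C\sqrt n\,n^{-16}\le\eta/n$. By (5.5), these points occupy an area of at most $C\mathsf B_\ell/\Delta$.

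By (5.6), the number of distinct solutions is therefore at least

$$c\,\frac{\mathsf B_N}{\mathsf B_\ell}\,\pi_0\,|S^\ell|\,\Delta\ \gtrsim\ \Big(\frac{\chi_*'(1)}\chi\Big)^{n/2}\exp\Big(-\frac{\|a\|^2}{2\zeta}\Big).$$

Here $\chi_*'(1)=\xi'(r^2)(r^2-q)$. By Lemma 5.1, the exponential rate of the right side tends to $\Sigma(q_*)=\Sigma_m$ as $n\to\infty$ and then $j\to\infty$. Since $\epsilon$ is arbitrary, the lower bound holds when $0\in I$.

For a general $I$, choose $\lambda_0\in I$. The pair $(\mathcal A-\lambda_0\mathcal B,\ \lambda_0\mathcal A+\mathcal B)/\sqrt{1+\lambda_0^2}$ has the law of $(\mathcal A,\mathcal B)$. Each small eigenvalue $\lambda$ of this pair gives the eigenvalue $(\lambda_0+\lambda)/(1-\lambda_0\lambda)\in I$ of $(\mathcal A,\mathcal B)$, with the same eigenvector. This proves the convergence.

The final inequalities follow from Lemma 3.3 and from comparing the limit with Theorem 3.2. □

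## 6 Numerical values

Table 1 evaluates the formulas above to four decimal digits. It contains no simulation results.

**Table 1** The typical rate $\Sigma_m$, the bound $\bar\Sigma_m$ of Theorem 3.2, and the rate of the mean

| $m$ | $\tau$ | $\Sigma_m$ | $\bar\Sigma_m$ | $\frac12\log\frac{m-1}2$ |
|---|---|---|---|---|
| 2 | – | no eigenvalue w.h.p. | – | −0.3466 |
| 3 | – | no eigenvalue w.h.p. | −0.0228 | 0 |
| 4 | 0.4794 | 0.1967 | 0.1981 | 0.2027 |
| 5 | 0.2787 | 0.3454 | 0.3455 | 0.3466 |
| 6 | 0.1641 | 0.4579 | 0.4579 | 0.4581 |

These results describe what Algorithms 4.2 and 5.1 of [6] face on Gaussian data of large dimension. For $m\le3$, w.h.p. the correct output of both is a certificate of infeasibility. For $m\ge4$, w.h.p. each has $\exp(n\Sigma_m+o(n))$ eigenvalues to list, and each eigenvalue requires at least one semidefinite program.
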